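# NONPARAMETRIC DISCRIMINATION WITH UNEQUAL SAMPLES: CONSISTENCY OF THE ESTIMATED LIKELIHOOD RATIO

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An observation $Z$ in $\mathbb R^p$ has come from one of two distributions, $F$ or $G$, and we are to say which. If both are known, one decides for $F$ when the likelihood ratio $r(Z)$ exceeds a critical value $c$. Following Fix and Hodges [1], we call this procedure $L(c)$.

Suppose instead that we have only a sample $X_1,\dots,X_m$ from $F$ and a sample $Y_1,\dots,Y_n$ from $G$. Fix and Hodges proposed to count the numbers $M$ of $X$'s and $N$ of $Y$'s among the $k$ observations nearest to $Z$, and to use the ratio of $M/m$ to $N/n$ in place of $r$. Their consistency theorem has three limitations:

(i) It assumes densities, continuous at the point considered.

(ii) It requires $m/n$ to stay away from $0$ and $\infty$.

(iii) It gives convergence in probability. This suffices for a fixed $c$, but says nothing about unbounded functions of the estimated ratio.

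The first limitation has long been removed. Stone [2] proved consistency for all distributions. Devroye, Györfi, Krzyżak and Lugosi [3] proved almost sure consistency, and Pestov [4] completed the description of the complete separable metric spaces in which Stone's theorem holds. In these papers the two populations occur in fixed proportions.

On (ii), the closest result known to us is that of Aghbalou, Portier and Sabourin [5], who let one proportion tend to zero. They assume a compact, well-shaped support, a density bounded above and below, and a Lipschitz condition. They also require $k$ times the small proportion to grow faster than the logarithm of the sample size.

The third limitation matters whenever the ratio itself is used: as a weight, in a product over several observations, or in estimating a divergence. The theory of regression with unbounded responses [3, 6] does not cover this. Here the responses are $0$ and $1$, and the difficulty lies in dividing by a count that may be small. Noshad, Moon, Sekeh and Hero [7] estimated divergences from the ratio of pooled counts, for smooth densities bounded away from zero. Other nearest neighbor estimates of ratios and divergences are treated in [8–11]. All these papers assume Lebesgue densities, and conditions beyond the finiteness of the quantity estimated.

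We deal with (ii) and (iii) together, for arbitrary $F$ and $G$ and any norm on $\mathbb R^p$. Let $R$ be the Fix–Hodges ratio, with one added to each count and with distance ties shared equally. The results are as follows.

(a) As $m,n\to\infty$, consistency for all $F$, $G$ and all non-borderline $c$ holds if and only if $k/(m+n)\to0$ and $k\min(m,n)/(m+n)\to\infty$ (Theorem 1). These two conditions are assumed in (b)–(d).

(b) Let $\psi\ge0$ be continuous and nondecreasing, with $\psi(2t)\le C(1+\psi(t))$. Then $\int|\psi(R)-\psi(r)|\,dF\to0$, almost surely and in mean, as soon as $\int\psi(r)\,dF<\infty$. The growth condition on $\psi$ is necessary for this to hold in general (Theorem 3).

(c) Under $G$ a different integrability condition is needed, and we find the weakest one that depends only on the distribution of $r$ (Theorem 4). For example, $\int|R-r|\,dG\to0$ if the Kullback–Leibler information is finite. If it is infinite, this fails for some pair with the same distribution of $r$.

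(d) The usual divergences, including the Kullback–Leibler information, have nearest neighbor estimates that are consistent for every pair $F,G$, whether the divergence is finite or infinite (Corollary 2).

Section 2 defines the kind of consistency to be proved, and Section 3 treats bounded $\psi$. Section 4 contains the main tool, an inequality for the tail of $R$ that holds simultaneously for all sample sizes. Section 5 derives the exact conditions from it, and Section 6 gives some consequences.

## 2. The notion of weighted consistency

Put $\lambda=F+G$, $f=dF/d\lambda$, $g=1-f$ and $r=f/g\in[0,\infty]$. The samples are initial segments of two independent infinite samples, independent of $Z$. Their empirical distributions are $F_m$ and $G_n$.

A *design* is a triple $(m,n,k)$ of positive integers with $k\le m+n$. Given $z$, let $U$ be the $k$th smallest distance from $z$ to the pooled observations. Observations nearer than $U$ count one each. Those at distance exactly $U$ share equally what is needed to bring the total to $k$, as in [2]. Let $M$ and $N$ be the totals for the $X$'s and the $Y$'s, so that $M+N=k$, and put
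$$R(z)=\frac{(M+1)/m}{(N+1)/n}.$$
The procedure $L^*(c)$ decides for $F$ when $R(Z)>c$. Interchanging the populations replaces $R$ by $1/R$ and $r$ by $1/r$. Each result on large values of the ratio therefore has a counterpart for small values.

With each design we associate
$$\theta=\frac{k}{m+n},\qquad \kappa=\theta\min(m,n).$$
A sequence of designs is *admissible* if $\theta\to0$ and $\kappa\to\infty$. Under restriction (ii) these are the conditions of Fix and Hodges.

In [1], consistency with $L(c)$ means that the probability of disagreement with $L(c)$ tends to zero under both $F$ and $G$. The value $c$ is taken to be non-borderline, that is, $\lambda\{r=c\}=0$. We shall consider all $c$ at once. Call $\psi:[0,\infty)\to[0,\infty)$ a *weight* if it is continuous and nondecreasing, and define $\psi(\infty)$ as its limit. For any finite measure $\mu$,
$$\int|\psi(R)-\psi(r)|\,d\mu=\int_0^\infty\mu\{z:\ L^*(c)\text{ and }L(c)\text{ disagree at }z\}\,d\psi(c).$$
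For unbounded $\psi$, the probabilities of disagreement are thus integrated against an infinite measure.

**Definition 1.** For $a\ge1$ let
$$D_a=\sup_{m,n}\int\ \max_{k:\ \kappa\ge a,\ \theta\le1/a}|\psi(R)-\psi(r)|\,d\mu,$$
an empty maximum being zero. We call $R$ *$\psi$-consistent under $\mu$* if $ED_a\to0$ as $a\to\infty$.

Since $D_a$ is nonincreasing in $a$, it then tends to zero almost surely as well. Hence $\int|\psi(R)-\psi(r)|\,d\mu\to0$ in mean and almost surely along every admissible sequence, with one null set serving for all sequences. Within the stated range, $k$ may depend on $z$ and on the data.

**Definition 2.** A weight is *moderate* if $\psi(2t)/(1+\psi(t))$ is bounded.

We use Besicovitch's covering and differentiation theorems, which hold for every norm on $\mathbb R^p$ [12, 13], in the following forms.

**(B1)** There is a constant $\Gamma$, depending only on the norm, with this property. If each point of a Borel set $A$ is the center of an assigned closed ball of positive radius, then for every finite measure $\mu$ we have $\mu(A)\le\Gamma\sup\sum\mu(B)$. The supremum is over countable disjoint subfamilies of the assigned balls.

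**(B2)** For $\lambda$-almost every $z$, the balls $B$ about $z$ of positive radius have $\lambda(B)>0$, and $F(B)/\lambda(B)\to f(z)$ as the radius tends to zero.

The letter $C$ denotes constants depending only on the norm, and on $Q$ or $\psi$ where these occur.

## 3. Consistency for samples of arbitrary sizes

The methods of this section are established ones. Differentiation of measures was applied to nearest neighbors by Devroye [14], and the method of bounded differences in [3]. What needs care is that, for very unequal samples, the neighborhood of $z$ need not shrink.

For $a\ge1$ put
$$\Delta_m(z)=\sup_B\frac{|F_m(B)-F(B)|}{\lambda(B)+a/m},$$
where $B$ ranges over the closed balls about $z$. Define $\Delta'_n$ in the same way from $G_n$ and $G$.

**Lemma 1.** *For each $\varepsilon>0$, $E\sup_{m\ge a}\lambda\{\Delta_m>\varepsilon\}\to0$ as $a\to\infty$. The same holds for $\Delta'_n$.*

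*Proof.* The balls about $z$ are nested. Symmetrization and Doob's inequality therefore give
$$E\sup_{\lambda(B)\le t}|F_m(B)-F(B)|\le4\sqrt{t/m}.$$
Using this with $t=2^la/m$ for $l=0,1,\dots$, we obtain $E\Delta_m(z)\le Ca^{-1/2}$ for every $z$. So $I_m=\int\Delta_m\,d\lambda$ has expectation at most $Ca^{-1/2}$.

Let $B_{z,y}$ be the closed ball about $z$ of radius $|z-y|$. All these balls contain $y$. By (B1), treating $z=y$ separately,
$$\lambda\{z:\lambda(B_{z,y})\le t\}\le(\Gamma+1)t.$$
It follows that
$$\int\frac{d\lambda(z)}{m\lambda(B_{z,y})+1}\le\int_0^1\min\Big(2,\frac{\Gamma+1}{mv}\Big)dv\le\frac{C\log2m}{m}.$$
Moving one $X_i$ changes $I_m$ by at most twice this amount. McDiarmid's inequality [15] gives
$$P\{I_m>EI_m+\delta\}\le\exp\Big(-\frac{\delta^2m}{C\log^22m}\Big).$$
The right side is summable in $m$, so $\sup_{m\ge a}I_m\to0$ in probability. Finally, $\lambda\{\Delta_m>\varepsilon\}\le\min(2,I_m/\varepsilon)$. ∎

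**Theorem 1.** *(a) For all $F$, $G$ and every bounded weight $\psi$, $R$ is $\psi$-consistent under $F+G$. In particular, along every admissible sequence, $L^*(c)$ is consistent with $L(c)$ for every non-borderline $c$.*

*(b) Conversely, a sequence of designs with $m,n\to\infty$ that has this last property for all $F$ and $G$ is admissible.*

*Proof.* (a) A bounded weight is a uniformly continuous function of $t/(1+t)$. It is therefore enough to compare $R/(1+R)$ with $f$.

Fix $0<\varepsilon\le1/8$. By (B2), for almost every $z$ there is an $s(z)>0$ such that
$$|F(B)-f(z)\lambda(B)|\le\varepsilon\lambda(B)\tag{1}$$
for all open or closed balls about $z$ of radius at most $s(z)$. Let $B_0$ be the closed ball of radius $s(z)$. Suppose that
$$\Delta_m(z)+\Delta'_n(z)\le\varepsilon,\qquad a\ge4/\varepsilon,\qquad \varepsilon\lambda(B_0)\ge3/a.\tag{2}$$
We show that then $|R/(1+R)-f(z)|\le11\varepsilon$ for every $k$ with $\kappa\ge a$ and $\theta\le1/a$.

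Write $\mu h$ for $\int h\,d\mu$. We have $M/m=F_mh$ and $N/n=G_nh$, where $h$ is a convex combination of the indicators of the open and closed balls of radius $U$. Both $a/m$ and $a/n$ are at most $\theta$, so
$$|F_mh-Fh|+|G_nh-Gh|\le\varepsilon(\lambda h+\theta).\tag{3}$$
Since $\theta\le F_mh+G_nh$, this forces $\lambda h\ge\theta/2$. Also $1/m+1/n\le2\theta/a\le\varepsilon\lambda h$. The numerator and denominator of $R$ thus differ from $Fh$ and $Gh$ by at most $4\varepsilon\lambda h$ in total. Hence
$$\Big|\frac R{1+R}-\frac{Fh}{\lambda h}\Big|\le\frac{4\varepsilon}{1-4\varepsilon}\le8\varepsilon.$$

If $U\le s(z)$, the claim follows from (1).

If $U>s(z)$, suppose by symmetry that $n\ge m$. Then $G_n(B_0)\le G_nh\le k/n\le2\theta$. Inequality (3) holds also for the indicator of $B_0$. If $h'$ is either $h$ or that indicator, then
$$Gh'\le\varepsilon\lambda h'+3\theta\le2\varepsilon\lambda h'.$$
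So $Fh/\lambda h$ and $F(B_0)/\lambda(B_0)$ both lie in $[1-2\varepsilon,1]$, and (1) again gives the claim.

Only $m,n\ge a$ contribute to $D_a$. By Lemma 1, the supremum over such $m,n$ of the measure of the set where (2) fails tends to zero in mean. This proves (a).

(b) Suppose first that $\theta\ge3t>0$ along a subsequence. Let $G$ be the unit mass at $0$. Let $F$ give mass $t$ to a point $z\ne0$ and the rest to $0$. In the count at $z$, each observation at $0$ receives a weight $w\ge2t-o(1)$, almost surely. Hence
$$R(z)\le\frac{t+w}{w}+o(1)\le\frac32+o(1).$$
Since $r(z)=\infty$, consistency with $L(2)$ fails. Therefore $\theta\to0$.

Suppose next that $\kappa$ is bounded along a subsequence, on which we may assume $m\le n$. Let $F=G$ be uniform on a segment, so that consistency requires $R\to1$ in probability. The count $M$ is hypergeometric, and
$$P\{M=0\}\ge(1-2\theta)^m,\qquad P\{M=1\}\ge\kappa P\{M=0\}.$$
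The first probability stays away from zero. So the value $R_0=n/(m(k+1))$, which $R$ takes when $M=0$, must tend to $1$. Since $R_0\ge1/(4\kappa)$, the second probability then stays away from zero too. But $R\ge2R_0$ when $M=1$, a contradiction. ∎

*Remarks.* (1) The proof applies also to the ratio of $M/m$ to $N/n$, without the added ones.

(2) The separate density estimates are freed from restriction (ii) as well. Suppose both Lebesgue densities are positive and continuous at $z$, and let $V$ be the volume of the ball of radius $U$. Along an admissible sequence $U\to0$ in probability. With $a=\kappa$, both $\Delta_m(z)$ and $\Delta'_n(z)$ tend to zero in mean. By (3), $M/(mV)$ and $N/(nV)$ converge in probability to the two densities at $z$.

## 4. An inequality for large critical values

Throughout this section $\mu$ is either $G$ or $\lambda$. Put
$$\tau_\mu(c)=\sup\{\mu(A):\ \lambda(A)\ge cG(A)\},$$
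a nonincreasing function of $c$. If $\lambda(A)\ge cG(A)$, the part of $A$ on which $1+r<c/2$ has $\lambda$-measure at most $cG(A)/2\le\lambda(A)/2$. Therefore
$$\tau_\lambda(c)\le2\lambda\{1+r\ge c/2\},\qquad \tau_G(c)\le\tau_\lambda(c)/c.\tag{4}$$
Taking $A=\{r>c\}$ shows that $\mu\{r>c\}\le\tau_\mu(c)$.

**Theorem 2.** *Let $Q$ be a positive integer. Let $R^*_{m,n}(z)$ be the maximum of $R(z)$ over all $k$ with $\kappa\ge8Q+2$. Then, for all $F$, $G$ and $c>0$,*
$$E\sup_{m,n}\mu\{R^*_{m,n}>c\}\le C\int_0^1\tau_\mu(cu)\,u^{Q-1}\,du.\tag{5}$$

The estimate can be large for three reasons: the ball has a large true ratio, or too many $X$'s, or too few $Y$'s. At a fixed point the last two may recur indefinitely as the samples grow, so a pointwise bound will not do. We shall instead bound the variance of the measure of the affected set, and sum the variances over sample sizes that double. The essential point is to keep this sum proportional to $\tau_\mu^2$, however small $\tau_\mu$ may be.

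For $j\ge0$, let $\mathcal B_j$ consist of the closed balls of positive rational radius with $G(B)>0$ and
$$2^j\le\lambda(B)/G(B)<2^{j+1}.$$
Given $s\ge64$, call $B\in\mathcal B_j$

- *crowded at $m$* if $mF_m(B)\ge\max(4Q,\ sm\lambda(B))$;
- *sparse at $n$* if $nG(B)\ge s(nG_n(B)+1)$.

**Lemma 2.** *Let $A_m$ be the set of centers of balls crowded at $m$, and $A'_n$ the set of centers of balls sparse at $n$. Then*
$$E\sup_m\mu(A_m)+E\sup_n\mu(A'_n)\le Cs^{-2Q}\tau_\mu(2^j).$$

*Proof.* Write $\tau=\tau_\mu(2^j)$. Any disjoint union of balls of $\mathcal B_j$ has $\mu$-measure at most $\tau$. By (B1), the set of all their centers has measure at most $\Gamma\tau$. By monotone convergence we may restrict the radii to a finite set, since the constants below do not depend on that set.

Let $\ell$ run through $1,2,4,\dots$, and let $t$ run through all integer powers of $2$. Put
$$\mathcal B(\ell,t)=\{B\in\mathcal B_j:\ t\le\ell\nu(B)<2t\},$$
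where $\nu=G$ in the sparse case and $\nu=\lambda$ in the crowded case.

*Reduction to one ball at each center.* Suppose $B$ is sparse at $n$, where $\ell\le n<2\ell$, and $B\in\mathcal B(\ell,t)$. Then $nG_n(B)+1<4t/s$, so $t>s/4$. Let $B(z)$ be the smallest ball of $\mathcal B(\ell,t)$ with the same center $z$. It contains at most $t/2$ of $Y_1,\dots,Y_\ell$. Call this event $E_z$. The expected count is at least $t$, so the binomial tail bound gives
$$P(E_z)\le\pi_t:=e^{-t/8}.$$

Suppose instead that $B$ is crowded at $m$, where $\ell/2<m\le\ell$, and $B\in\mathcal B(\ell,t)$. Now let $B(z)$ be the largest ball of $\mathcal B(\ell,t)$ with the same center. It contains at least $v=\max(4Q,st/2)$ of $X_1,\dots,X_\ell$. Call this event $E_z$. The expected count is at most $2t$, so
$$P(E_z)\le\pi_t:=(2et/v)^v.$$

In both cases
$$\sum_t\sqrt{\pi_t}\le Cs^{-2Q}.\tag{6}$$
In the sparse case the sum is over $t>s/4$, and (6) is clear. In the crowded case, the terms with $st/2\le4Q$ form a geometric series whose largest term is at most $(4e/s)^{2Q}$. The remaining terms are $(4e/s)^{st/4}$, with $4e/s<1/2$ and with exponents that exceed $2Q$ and double successively.

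*The variance.* Fix one of the two cases and a value of $t$. Let $A$ be the set of centers of $\mathcal B(\ell,t)$, and put
$$V_\ell=\mu\{z\in A:E_z\text{ occurs}\},\qquad b_\ell=\sup\{\mu(B):B\in\mathcal B(\ell,t)\},$$
with $b_\ell=0$ for an empty family. The balls $B(z)$ are not random, and $EV_\ell\le\Gamma\tau\pi_t$.

If $B(z)$ and $B(z')$ are disjoint, the count in one is stochastically decreasing in the count in the other. The events $E_z$ and $E_{z'}$ are monotone in the same direction, so their covariance is at most $0$. For any other pair the covariance is at most $\pi_t$.

A ball of radius $\rho$ meets at most $3^p$ disjoint balls of radius at least $\rho$, since each of them contains a ball of radius $\rho$ lying within distance $3\rho$ of its center. By (B1), the $z'\in A$ for which $B(z')$ meets $B(z)$ and has at least as large a radius form a set of measure at most $3^p\Gamma b_\ell$. Using the symmetry between $z$ and $z'$, we obtain
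$$\operatorname{Var}V_\ell\le C\pi_t\,\tau\,b_\ell.$$

*Summation over sample sizes.* On $\mathcal B_j$ the quotient $\mu(B)/\nu(B)$ varies by a factor of at most $2$. So there is a number $K$, independent of $\ell$, such that $K/\ell\le b_\ell\le4K/\ell$ whenever $\mathcal B(\ell,t)$ is nonempty. Also $b_\ell\le\tau$. Applying this at the first such $\ell$ gives $\sum_\ell b_\ell\le8\tau$. Hence
$$E\sup_\ell V_\ell\le\sup_\ell EV_\ell+\Big(\sum_\ell\operatorname{Var}V_\ell\Big)^{1/2}\le C\tau\sqrt{\pi_t}.$$
Sum over $t$ and use (6). ∎

*Proof of Theorem 2.* For $c\le1$ we have $\tau_\mu(cu)=\mu(\mathbb R^p)$, and there is nothing to prove. Suppose that $R(z)>c>1$ for a design with $\kappa\ge8Q+2$.

Since $(M+1)/m>(N+1)/n$, we have $(M+1)/m\ge\theta$. Thus $M+1\ge8Q+2$, so that $M-4Q\ge(M+1)/2$, and
$$\frac{M-4Q}{m}>\frac c2\cdot\frac{N+1}{n}.$$
Both sides are affine in the weight given to observations at distance $U$. The inequality therefore holds for the counts in the open ball of radius $U$, or for those in the closed ball. A slight change of radius gives a closed ball $B$ about $z$, of positive rational radius, with the same counts. For this ball,
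$$mF_m(B)>4Q,\qquad F_m(B)>\frac c2\,\big(G_n(B)+1/n\big).$$

The centers of balls with $\lambda(B)\ge2^{-14}cG(B)$ form a nonrandom set. By (B1) its measure is at most $\Gamma\tau_\mu(2^{-14}c)$. If $z$ is outside this set, then $B\in\mathcal B_j$ for some $j$ with $2^j<2^{-14}c$, and
$$\frac{F_m(B)}{\lambda(B)}\cdot\frac{G(B)}{G_n(B)+1/n}>2^{-j-2}c.$$
One of the two factors exceeds $s=(2^{-j-2}c)^{1/2}>64$. So $B$ is crowded at $m$ or sparse at $n$. By Lemma 2, the left side of (5) is at most
$$\Gamma\tau_\mu(2^{-14}c)+C\sum_{1\le2^j<2^{-14}c}(2^j/c)^Q\,\tau_\mu(2^j).$$
Since $\tau_\mu$ is nonincreasing, this is bounded by the right side of (5). ∎

*Remark.* We always have $\tau_G(c)\le2/c$. Take $Q=2$. Whenever $\kappa\ge18$, the procedure $L^*(c)$ misclassifies an observation from $G$ with probability at most $C/c$. This holds for all $F$, $G$, $m$, $n$ and $c$. The corresponding bound for $L(c)$ is $1/c$.

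## 5. Unbounded weights

**Theorem 3.** *(a) If $\psi$ is a moderate weight and $\int\psi(r)\,dF<\infty$, then $R$ is $\psi$-consistent under $F+G$, and in particular under $F$.*

*(b) If the weight $\psi$ is not moderate, there are $F$ and $G$ with $\int\psi(r)\,dF<\infty$, and an admissible sequence along which $\int\psi(R)\,dF$ is not bounded in probability.*

*Proof.* (a) Moderation gives a $q$ such that
$$1+\psi(t/u)\le Cu^{-q}(1+\psi(t)),\qquad t\ge0,\ 0<u\le1.\tag{7}$$
We first show that, for $\mu=\lambda$ or $\mu=G$, $\psi$-consistency under $\mu$ follows from
$$\sup_{0<u\le1}u^q\int_0^\infty\tau_\mu(cu)\,d\psi(c)<\infty.\tag{8}$$

Take $Q>q$, and put
$$W(c)=E\sup_{m,n}\mu\{R^*_{m,n}>c\}+\mu\{r>c\}.$$
By (5), (8) and Fubini's theorem, $\int W\,d\psi<\infty$.

Let $\psi_H(t)=\psi(\min(t,H))$. Then $\psi(t)-\psi_H(t)=\int_H^\infty1\{t>c\}\,d\psi(c)$. For $a\ge8Q+2$ it follows that
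$$ED_a(\psi)\le ED_a(\psi_H)+\int_H^\infty W\,d\psi.$$
Let $a\to\infty$, using Theorem 1, and then let $H\to\infty$. This proves the implication.

For $\mu=\lambda$, (4) and (7) give
$$\int_0^\infty\tau_\lambda(cu)\,d\psi(c)\le2\int\psi\big(2(1+r)/u\big)\,d\lambda\le Cu^{-q}\Big(1+\int\psi(r)\,dF\Big),$$
since $\lambda\le2F$ on $\{r\ge1\}$. So (8) holds.

(b) Choose $1\le t_j\to\infty$, for $j\ge2$, with $\psi(2t_j)\ge4^j(1+\psi(t_j))$. Take separated segments $J_j$ on a line. On $J_j$ let $F$ and $G$ be uniform, with masses
$$a_j=\frac{2^{-j}}{1+\psi(t_j)}\qquad\text{and}\qquad\frac{a_j}{t_j}.$$
Spread the remaining masses uniformly on one further segment, where $r\le1$. Then $\int\psi(r)\,dF<\infty$.

Let $k=\lceil2t_j\rceil$. For $z$ interior to $J_j$, as $m=n\to\infty$,
$$P\{N=0\}\to\Big(\frac{t_j}{1+t_j}\Big)^k\ge e^{-3}>\frac1{25}.$$
Choose $m=n$ so large that $\theta<1/j$ and that the expected fraction of $J_j$ on which $N=0$ exceeds $1/25$. These designs form an admissible sequence. With probability at least $1/50$, the fraction is at least $1/50$. Where $N=0$ we have $R=k+1\ge2t_j$. On that event, $\int\psi(R)\,dF\ge2^j/50$. ∎

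One might expect the finiteness of $\int\psi(r)\,dG$ to suffice under $G$ in the same way. It does not. Points of small ratio that lie beside a concentration of $F$ receive large estimates, and these estimates can accumulate.

**Theorem 4.** *Let $\psi$ be a moderate weight.*

*(a) If*
$$\sum_{i\ge1}2^{-i}\psi(2^i)\,F\{r>2^i\}<\infty,\tag{9}$$
*then $R$ is $\psi$-consistent under $G$.*

*(b) Suppose (9) fails, and let any admissible sequence with $m=n$ be given. There is a pair $F',G'$ whose likelihood ratio has the same distributions under $F'$ and $G'$ as $r$ has under $F$ and $G$, and for which $\int\psi(R)\,dG'\to\infty$ in probability along a subsequence. For this pair, $R$ is not $\psi$-consistent under $G'$.*

*Proof.* (a) By (4), $\tau_G(2^i)\le4\cdot2^{-i}F\{r>2^{i-3}\}$ for $i\ge3$. Also
$$\int_0^\infty\tau_G(cu)\,d\psi(c)\le\psi(1/u)+\sum_{i\ge0}\tau_G(2^i)\,\psi(2^{i+1}/u).$$
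Thus (7) and (9) imply (8) for $\mu=G$.

(b) Let $\sigma$ be the distribution of $r$ under $\lambda$, a measure on $[0,\infty]$. A *piece* is a measure $\sigma'\le\sigma$. Its $F$-part and $G$-part have densities $\rho/(1+\rho)$ and $1/(1+\rho)$ with respect to $\sigma'(d\rho)$. To *place* a piece in a segment is to carry both parts there by one homeomorphism of $[0,\infty]$ onto the segment.

If $\sigma$ is split into countably many pieces, placed in disjoint segments of a line, the parts add up to a pair $F',G'$ with the required distributions of the ratio. It remains to choose the pieces and the segments. We do so in stages $j=1,2,\dots$, the $j$th stage using at most $2^{-j}\sigma$.

Put $\gamma=G\{r\le1\}$, which is positive. By moderation, the series (9) still diverges with $\psi(2^{i-5})$ in place of $\psi(2^i)$. At stage $j$ choose $I$ so that
$$\gamma\,2^{-j-2}\sum_{i=4}^I2^{-i}\psi(2^{i-5})F\{r>2^i\}\ge2j.\tag{10}$$
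Let $S_h=(2^h,2^{h+1}]$ for $4\le h<I$, and $S_I=(2^I,\infty]$. Choose a design, later than those already used, such that $k\ge j2^I$ and such that $u=k/n$ satisfies $2u\le2^{-j}F\{r\in S_h\}$ whenever the right side is positive.

*The pieces.* A *peak of type $h$* is a multiple of $\sigma|_{S_h}$ with $F$-mass $2u$. Its $G$-mass is at most $2u2^{-h}$. Take
$$\big\lfloor2^{-j}F\{r\in S_h\}/(2u)\big\rfloor\ \ge\ 2^{-j}F\{r\in S_h\}/(4u)$$
such peaks. Give each of them *satellites* $i=4,\dots,h$. The $i$th satellite is the piece $u2^{-i}\sigma|_{[0,1]}$, of $G$-mass $\gamma u2^{-i}$. There are at most $2^{-j}/(2u)$ peaks in all, so the stage uses at most $2^{-j}\sigma$.

*The segments.* Place each peak in a very short segment. Place its $i$th satellite in a very short segment at distance $3^{-i}$ to its right. The segments are to be so short that, from any point of the $i$th satellite, the whole peak is nearer than any satellite of lower index. Keep distinct peaks at distance at least $10$ from one another, and from the unused part of $\sigma$.

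*The estimate.* Consider the $i$th satellite of a peak of type $h$. The expected number of $X$'s in the peak is $2k$. The expected number of $Y$'s in the peak and in satellites $i,\dots,h$ is at most $4k2^{-i}$. By Chebyshev's inequality, with probability at least $1-2^I/k\ge1-1/j$, the first number is at least $k$ and the second is at most $8k2^{-i}$.

On that event, the neighborhood of any point of the satellite reaches no farther than the peak. Hence $M\ge k/2$ and $N+1\le16k2^{-i}$, so that $R\ge2^{i-5}$ throughout the satellite.

The sum of $\gamma u2^{-i}\psi(2^{i-5})$ over all satellites of the stage is at least the left side of (10). By Markov's inequality, the satellites whose event fails carry more than half of this sum with probability at most $2/j$. Thus $\int\psi(R)\,dG'\ge j$ with probability at least $1-2/j$.

This excludes $\psi$-consistency if $\int\psi(r)\,dG$ is finite. If that integral is infinite, $\psi$-consistency is impossible in any case, because $R$ is bounded for each design. ∎

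## 6. Some consequences

Let $\mathrm{KL}=\int\log r\,dF$. It is infinite if $F$ is not absolutely continuous with respect to $G$.

**Corollary 1.** *Along every admissible sequence the following limits hold almost surely and in mean.*

*(a) For $0<q<1$ and all $F$, $G$: $\int|R^q-r^q|\,dG\to0$.*

*(b) If $\mathrm{KL}<\infty$: $\int|R-r|\,dG\to0$ and $\int|\log R-\log r|\,dF\to0$.*

*(c) If $q>1$, $F\ll G$ and $\int r^q\,dG<\infty$: $\int|R-r|^q\,dG\to0$.*

*If $\mathrm{KL}=\infty$, then along any given admissible sequence with $m=n$, the first limit in (b) fails for some pair with the same distributions of $r$.*

*Proof.* Take $\psi(t)=t^q$. Condition (9) always holds for $q<1$. For $q=1$ it is equivalent to $\int\log^+r\,dF<\infty$, that is, to $\mathrm{KL}<\infty$. For $q>1$ it is equivalent to $\int r^{q-1}dF<\infty$, and we use $|R-r|^q\le|R^q-r^q|$.

For the logarithm, the positive part is covered by Theorem 3. The negative part is covered by Theorem 4 with the populations interchanged, since (9) always holds for $\psi=\log^+$. The last assertion is Theorem 4(b). ∎

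The condition $r\in L\log L$ in (b) is the one that governs the integrability of the Hardy–Littlewood maximal function (Stein [16]). Here it is needed even when a single prescribed $k$ is used for each sample size.

We turn to divergences. Let $\varphi\ge0$ be convex on $(0,\infty)$, with $\varphi(1)=0$. For $t\ge1$ put $\psi_1(t)=\varphi(t)/t$ and $\psi_2(t)=\varphi(1/t)$, and let both vanish for $t<1$. These are weights, and the $\varphi$-divergence is
$$D_\varphi=\int\psi_1(r)\,dF+\int\psi_2(1/r)\,dG.$$
Both weights are moderate for the Kullback–Leibler information in either direction, for $\chi^2$, for the squared Hellinger distance, for total variation, and for all power divergences. Let $R^-$ denote the ratio at a sample point, computed with that observation left out, and put
$$\hat D_\varphi=\frac1m\sum_{i=1}^m\psi_1\big(R^-(X_i)\big)+\frac1n\sum_{i=1}^n\psi_2\big(1/R^-(Y_i)\big).$$

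**Corollary 2.** *Suppose $\psi_1$ and $\psi_2$ are moderate. For all $F$ and $G$, along every admissible sequence, $E|\hat D_\varphi-D_\varphi|\to0$ if $D_\varphi<\infty$, and $\hat D_\varphi\to\infty$ in probability if $D_\varphi=\infty$.*

*Proof.* The pair $(X_i,R^-(X_i))$ is distributed as $(Z,R(Z))$, with $Z$ from $F$ and design $(m-1,n,k)$. These designs are again admissible.

Suppose $D_\varphi<\infty$. By Theorem 3, the first average differs in mean by $o(1)$ from $m^{-1}\sum\psi_1(r(X_i))$. The latter converges in mean to $\int\psi_1(r)\,dF$. The second average is treated by interchanging the populations.

If $D_\varphi=\infty$, apply this argument to the truncated weights, which give lower bounds, and let the truncation level increase. ∎

Finally, suppose that a group of independent observations $Z_1,\dots,Z_t$, all from one population, is to be classified. Decide for $F$ if $\prod R(Z_i)>1$. With $F$ and $G$ known, the best exponential rate at which both probabilities of error can decrease in $t$ is Chernoff's number [17],
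$$\xi=-\log\inf_{0<q<1}\int f^qg^{1-q}\,d\lambda.$$

**Corollary 3.** *Let $F$ and $G$ be arbitrary, and let $\xi'<\xi$. With probability one, for all sufficiently late designs of an admissible sequence, both conditional probabilities of error are at most $e^{-t\xi'}$ for every $t\ge1$.*

*Proof.* By Markov's inequality the two probabilities are at most $(\int R^q\,dG)^t$ and $(\int R^{q-1}\,dF)^t$. By Corollary 1(a) and its counterpart, both integrals converge almost surely to $\int f^qg^{1-q}\,d\lambda$. Choose $q$ so that this limit is less than $e^{-\xi'}$. ∎

Two questions remain. We have not proved almost sure convergence of $\hat D_\varphi$. Also, Theorem 4(b) concerns equal samples, and a condition weaker than (9) may suffice along particular sequences in which $n$ is much larger than $m$.
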